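# When Pure Dynamic Programming for Tree Trimming Needs Its Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree trimming asks for a maximum-weight subtree of an $N$-node tree under a length limit $L$. Nishino et al. (2015) solve it by dynamic programming (DP) in $O(NL\log N)$ time, whereas $O(NL)$ time suffices when the subtree must contain the root. We determine when the logarithm is necessary for pure DP, whose recurrences use only maximum and addition and are fixed before the weights are seen. The worst-case cost of pure DP is $\Theta(NL\log N)$ if and only if $N^{\varepsilon}\le L\le 2^{N^{1-\varepsilon}}$ for some constant $\varepsilon>0$. For node lengths at most $\lambda$ and at most $\rho$ candidate roots, we give a pure DP algorithm that runs in $O(NL\log(2+\min\{\lambda,\rho,\lambda N/L,\rho L/N\}))$ time. We prove a matching lower bound for pure DP whenever $L$ is polynomially bounded in $N$ and $2\le L\le\lambda N/2$. The lower bounds need no complexity assumption.

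## 1 Introduction

Several summarization methods represent a text as a tree and output a connected part of it. The nodes are words or discourse units, each with a weight and a length, and the output should have the largest weight among those that fit a length limit. This tree trimming problem underlies methods for sentence compression (Filippova and Strube, 2008), sentence extraction (Hirao et al., 2013), and their combination (Kikuchi et al., 2014). Nishino et al. (2015) solve all three by running a DP algorithm over a zero-suppressed binary decision diagram (ZDD). Their algorithm takes $O(NL)$ time with one candidate root and $O(NL\log\rho)$ time with $\rho\ge2$ of them.

It is not clear from their analysis whether the logarithm belongs to the problem or to the ZDD. Without a length limit, a bottom-up recurrence handles all roots in $O(N)$ time. With a limit, a DP algorithm may combine whole tables, meet in the middle, or visit the nodes in different orders for different solutions. A lower bound on ZDD size would exclude none of these approaches.

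In this paper, we prove lower bounds for all pure DP algorithms. We show that the running times of Nishino et al. are optimal in this class for $N\le L\le 2^{N^{1-\varepsilon}}$ and unrestricted node lengths. When the nodes or the limit are short, we give a faster algorithm, and we prove that it is optimal in this class for polynomially bounded $L$ with $2\le L\le\lambda N/2$. For example, if every node is a candidate root and $2\le\lambda\le L\le N$, the correct factor is $\log\lambda$ rather than $\log N$.

The key idea is to find operations that cannot be shared between roots. If an operation occurs in the middle of assembling a solution with many branches, then connectivity forces it to determine the root of that solution. We choose lengths for which a root with $n$ descendants needs $\Omega(nL)$ such operations. Their numbers then add up over the levels of the tree.

## 2 Tree Trimming Problems

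An *instance* consists of a rooted tree with at most $N$ nodes, a nonempty set $R$ of at most $\rho$ candidate roots, integer node lengths $1\le l_v\le\lambda$, and a limit $L$. The four parameters are positive integers with $\rho\le N$, $\lambda\le L$ and $L\ge2$. Every node counts as its own descendant, and logarithms are to base 2 unless indicated.

A *subtree* is a nonempty connected set of nodes, and its *top* is its node nearest to the root. A set $S$ is *feasible* if it is empty, or if it is a subtree with top in $R$ and total length $l(S)\le L$. A feasible set is *tight* if $l(S)=L$. Given node weights $w$, the task is to compute

$$\mathrm{opt}(w)=\max\{w(S): S\text{ is feasible}\}.$$

**Sentence Extraction** is the case in which $R$ contains only the root of the tree.

**Sentence Compression** allows any $R$. This is the problem that we analyze.

**Sentence Extraction & Compression** uses an outer tree whose nodes are inner trees with their own candidate roots. With one inner tree it reduces to sentence compression, so it inherits our lower bounds.

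Our bounds use the quantities $U=\min\{N,L\}$, $W=\max\{L/\lambda,\,N/\rho\}$ and

$$\Lambda=\frac UW=\min\Big\{\lambda,\ \rho,\ \frac{\lambda N}{L},\ \frac{\rho L}{N}\Big\}.$$

## 3 Tropical Circuits

Tropical circuits are the standard model of pure DP (Jukna, 2015). A *tropical circuit* is a directed acyclic graph with one output. Its sources hold weights $w_v$ or real constants. Each remaining gate takes the maximum or the sum of two inputs, and the *size* is the number of these gates. The circuit may depend arbitrarily on the instance, but not on the weights. For example, the table-filling phase of Nishino et al. is a tropical circuit once its $-\infty$ entries are removed.

Let $C(N,L,\rho,\lambda)$ be the maximum, over all instances, of the smallest size of a circuit that computes $\mathrm{opt}(w)$ for all $w\ge0$.

**Theorem 1.** *For all parameters,*

$$C(N,L,\rho,\lambda)=O\big(NL\log(2+\min\{\Lambda,\ N/\log L\})\big).$$

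*Fix $c\ge1$ and $0<\varepsilon<1$. Suppose that $L\le\lambda N/2$, and that either (a) $L\le N^c$, or (b) $\lambda=L\le2^{N^{1-\varepsilon}}$. Then*

$$C(N,L,\rho,\lambda)=\Theta\big(NL\log(2+\Lambda)\big),$$

*where the constant in the lower bound depends only on $c$ or $\varepsilon$, respectively.*

Tab. 1 lists some special cases. We prove the upper bound in Sect. 4 and the lower bounds in Sects. 5 and 6.

Table 1: Worst-case cost of pure DP.

| Setting | Nishino et al. (2015) | Theorem 1 |
|---|---|---|
| $\rho=1$, $\lambda=L\le2^{N^{1-\varepsilon}}$ | $O(NL)$ | $\Theta(NL)$ |
| $\rho\ge2$, $N\le\lambda=L\le2^{N^{1-\varepsilon}}$ | $O(NL\log\rho)$ | $\Theta(NL\log\rho)$ |
| $\rho\ge2$, $\lambda=L\le N$ | $O(NL\log\rho)$ | $\Theta(NL\log(2+\rho L/N))$ |
| $\rho=N$, $2\le\lambda\le L\le N$ | $O(NL\log N)$ | $\Theta(NL\log\lambda)$ |

The lower bounds use parse trees, as in Jerrum and Snir (1982). A *parse tree* is obtained by unfolding the circuit from its output, keeping one input of each maximum gate and both inputs of each addition gate. It *produces* the multiset $T$ of nodes whose weights appear at its leaves. Its value is $w(T)+\gamma$, where $\gamma$ is the sum of its constants, and the circuit outputs the largest such value.

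Call a circuit *sound* if its output is at most $\mathrm{opt}(w)$ for all $w\ge0$. In the rest of this section the circuit is sound. The first proposition is standard (cf. Jukna and Seiwert, 2020).

**Proposition 1.** *Every produced multiset is a subset of a feasible set. If $S$ is tight and the circuit is correct on the indicator vector of $S$, then $S$ is produced.*

*Proof.* Consider a parse tree with value $w(T)+\gamma$. Taking $w=0$ gives $\gamma\le0$. Scaling $w$ up gives $w(T)\le\mathrm{opt}(w)$ for all $w\ge0$. The indicator vectors of single nodes show that $T$ has no repeated node, and that of $T$ shows that a feasible set contains $T$.

If the output on the indicator vector of $S$ is $|S|$, then some produced $T$ contains $S$. Lengths are positive and $l(T)\le L=l(S)$, so $T=S$. ∎

Now let tight sets $S$ and $S'$ have parse trees that contain the same gate, and fix an occurrence of it in each. Let $I$ and $I'$ be the sets produced below these occurrences, and let $O=S\setminus I$ and $O'=S'\setminus I'$. We say that the occurrence for $S$ *straddles* a node $r$ if each of $I$ and $O$ contains descendants of two different children of $r$.

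**Proposition 2.** *The unions $I\cup O'$ and $I'\cup O$ are disjoint unions and are tight. In particular, $l(I)=l(I')$. If the occurrence for $S$ straddles $r$, then $r\in S'$.*

*Proof.* Exchanging the parts below the two occurrences gives parse trees for both unions, taken as multisets. By Proposition 1, neither has a repeated node, and each has length at most $L$. Their lengths add up to $2L$. Hence each has length $L$ and equals the feasible set that contains it.

If the occurrence straddles $r$, then both unions contain $r$, because they are connected. Since $r$ cannot lie in both $I$ and $O$, it lies in $O'$ or $I'$. ∎

An *oriented gate* is an addition gate together with an order on its inputs. An occurrence of it splits a produced set $S$ into three parts: $A_S$ below the first input, $M_S$ below the second, and the remainder $B_S$.

**Proposition 3.** *Let $\mathcal S$ be a family of tight sets with a common top. Suppose that each has a parse tree with a chosen occurrence of the same oriented gate. Then the nodes of $\bigcup\mathcal S$ can be colored $A$, $M$ and $B$ so that:*

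1. *the sets $A_S,M_S,B_S$ are the color classes of each $S\in\mathcal S$;*
2. *the lengths $l(A_S),l(M_S),l(B_S)$ do not depend on $S$;*
3. *if $u\in S$ is missing from some member of $\mathcal S$, then all descendants of $u$ in $S$ have the color of $u$.*

*Proof.* Apply Proposition 2 to each input of the gate. Disjointness says that a node common to two members lies in the same part of both, which gives (1). Equality of lengths gives (2).

For (3), suppose that $u\in S\setminus S'$ has a descendant $t\in S$ of another color. For one of the two inputs, exactly one of $u$ and $t$ lies in $I$. One of $I\cup O'$ and $I'\cup O$ then contains $t$ but not $u$. Both unions contain the common top, by (1). That union is therefore disconnected, a contradiction. ∎

## 4 Dynamic Programming Algorithm

Our algorithm combines three known tools: convolution of tables (Lukes, 1974), depth-first DP (Johnson and Niemi, 1983; Cho and Shaw, 1997), and reuse of tables along heavy paths (Nishino et al., 2015; Kumabe et al., 2018). The analysis shows that only nodes with between $W$ and $U$ descendants contribute to the logarithm.

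A *table* is a sorted list of attainable lengths in $\{0,\dots,L\}$, with a weight for each. Let $E$ be the table with the single entry $E[0]=0$. We use three operations, always discarding lengths above $L$:

- $\max(X,Y)$ is the entrywise maximum.
- $X^{+v}$ adds $l_v$ to every length and $w_v$ to every weight.
- $(X\otimes Y)[j]=\max_i\,(X[i]+Y[j-i])$.

The first two take time linear in the table sizes, and the third takes $O(L^2)$ time.

Let $F_v$ list the best weight of a subtree with top $v$ for each length, and let $G_v=\max(E,F_v)$. Then $F_v=(\bigotimes_uG_u)^{+v}$, where $u$ ranges over the children of $v$.

Let $n_v$ be the number of descendants of $v$. Call $v$ *active* if it has a descendant in $R$ or if $n_v>L$. If $v$ has active children, one with the most descendants is *heavy* and the other active children are *light*.

**Algorithm 1**

```
for each active node v, from the bottom up:
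    X ← G_u if v has a heavy child u, and E otherwise
    for each child u of v that is not heavy:
        if n_u > L then X ← X ⊗ G_u else X ← Scan(u, X)
    F_v ← X^{+v};  G_v ← max(E, F_v)
return the largest weight in the tables G_v with v ∈ R

Scan(u, X):
    Y ← X
    for each child u' of u:  Y ← Scan(u', Y)
    return max(X, Y^{+u})
```

**Proposition 4.** *Alg. 1 computes $\mathrm{opt}(w)$ for all real weights. Its running time, and its size as a tropical circuit, are $O(NL\log(2+\min\{\Lambda,N/\log L\}))$.*

*Proof.* By induction, $\mathrm{Scan}(u,X)=X\otimes G_u$, so the algorithm is correct. The sequence of operations does not depend on $w$.

Every table used while processing $v$ is indexed by lengths of sets of descendants of $v$. It therefore has at most $\tau(n_v)$ entries, where $\tau(n)=\min\{L+1,\lambda n+1,2^n\}$. Thus scanning a child $u$ of $v$ costs $O(n_u\tau(n_v))$. The work outside scans and convolutions is $O(NL)$. Inactive children of active nodes have disjoint sets of descendants, so their scans also cost $O(NL)$ in total.

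The parent of a light node $u$ has more than $2n_u$ descendants. Let class $i$ consist of the light nodes with $2^i\le n_u<2^{i+1}$. The nodes of one class then have disjoint sets of descendants, so there are at most $N/2^i$ of them. In particular, there are $O(N/L)$ convolutions, of total cost $O(NL)$.

The remaining light nodes have $n_u\le U$, and each has a descendant in $R$. We cover them by four groups.

*Nodes with $n_u\le N/\rho$.* Class $i$ has at most $\rho$ of these, and they cost $O(\rho2^iL)$. The sum over $2^i\le N/\rho$ is $O(NL)$.

*Nodes with $n_u\le L/\lambda$.* Divide the cost of scanning $u$ equally among its descendants. Let $u_1,\dots,u_t$ be the nodes of this group that charge a given node, from the bottom up. The parent of $u_j$ is a descendant of $u_{j+1}$, so the total charge is

$$O\Big(L+\sum_{j\ge2}\tau(n_{u_j})\Big).$$

The sizes $n_{u_j}$ at least double at each step and $\tau(n)\le2\lambda n$. The charge is thus $O(L)$ per node.

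*Nodes with $n_u\le\log L$.* The same charging argument applies, using $\tau(n)\le2^n$.

*Nodes with $\max\{W,\log L\}<n_u\le U$.* These lie in $O(\log(2+\min\{\Lambda,N/\log L\}))$ classes, and each class costs $O(NL)$. ∎

An optimal subtree can be recovered by backtracking within the same bound.

## 5 Circuit Sizes for Polynomial Length Limits

We prove case (a) of Theorem 1 with explicit instances. We may take $c$ to be an integer. Put $e=4c$, $d=e+1$ and $k=5d$. Constants in this section depend only on $c$.

The construction has positive integer parameters $q,h,p,b$. Either $q$ is a prime with $k^h\le q$, or $q=h=1$. With $\mu=q^e$, we require

$$q\mid p,\qquad 2\mu-1\le\lambda,\qquad 3k\mu p\le L.\tag{1}$$

**The tree.** A *block* is a complete $k$-ary tree of *centers* of length 1. Its levels are numbered from $1$ at the bottom to $h$ at the top. Below each center of level 1 hang $k$ paths of $p$ nodes, called *legs*. Number the legs of a block by $\alpha=0,\dots,k^h-1$. Choose lengths so that, for $1\le t\le p$, the first $t$ nodes of leg $\alpha$ have total length

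$$x_\alpha(t)=\mu t+\sum_{j=1}^{e}q^{j-1}\big(\alpha^j(t+\alpha)\bmod q\big).$$

The sum over $j$ lies in $[0,\mu-1]$, so all node lengths lie in $[1,2\mu-1]$. We call $x_\alpha(t)$ the *value* of the $t$-th node of the leg. The tree has a root $o$ of length 1, whose children are the tops of $b$ blocks. The candidate roots are $o$ and the centers below level $h$.

**The solutions.** A center $r$ of level $i$ has $k$ *branches*, one for each child. A branch contains $m=k^{i-1}$ legs and $n=mp$ leg nodes. Choose one leg node, called a *tip*, in each branch. The values of the tips add up to at most $2k\mu p$, so some sum $\sigma_r$ is shared by at least $n^k/(2k\mu p)$ choices.

For each choice with sum $\sigma_r$, take the paths from $r$ to the tips, and add $o$ if $i=h$. These subtrees have a common length. Since $h\le p$, it is at most $2k\mu p+kh\le L$. Attach to $r$ a new path, its *pad*, whose length is the difference from $L$. At most $\lceil L/\lambda\rceil$ nodes are needed, and the pad does not count as a branch. Adding the pad to these subtrees gives a family $\mathcal S_r$ of tight sets with

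$$|\mathcal S_r|\ge \frac{n^k}{2k\mu p}.\tag{2}$$

We first show that the values of tips rarely have a prescribed sum.

**Proposition 5.** *Let $J$ be a nonempty set of branches of a center. The number of ways to choose one tip in each branch of $J$, with a given sum of values, is at most $2n^{|J|-1}$. If $|J|\ge d$, it is at most $d^en^{|J|}/(\mu p)$.*

*Proof.* If $q=1$, each branch is a single leg with values $1,\dots,p$. The other tips determine the last one, and both bounds follow. So let $q$ be prime.

A value determines $t$ and $\alpha(t+\alpha)\bmod q$. A monic quadratic has at most two roots modulo $q$, so at most two nodes of a block share a value. This gives the first bound.

For the second, fix $d$ distinct legs $\alpha_1,\dots,\alpha_d$ of the block, and count the solutions of $\sum_ix_{\alpha_i}(t_i)=\sigma$. Put $D_0=\sum_it_i$, and for $1\le j\le e$ put $D_j=\sum_i(\alpha_i^j(t_i+\alpha_i)\bmod q)$. Then

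$$\sigma=D_1+qD_2+\dots+q^{e-1}D_e+q^eD_0.$$

For $j\ge1$ we have $0\le D_j<dq$, and $D_1,\dots,D_{j-1}$ determine $D_j$ modulo $q$. Finally, $D_1,\dots,D_e$ determine $D_0$. So there are at most $d^e$ possible vectors $(D_0,\dots,D_e)$.

Each vector determines $\sum_i\alpha_i^jt_i\bmod q$ for $j=0,\dots,e$. This is an invertible Vandermonde system, so it determines every $t_i$ modulo $q$. There remain $p/q$ choices for each of $t_1,\dots,t_{d-1}$, after which $D_0$ determines $t_d$. The number of solutions is therefore at most $d^ep^{d-1}/\mu$.

Multiplying by the $m^d$ choices of legs in $d$ of the branches and the $n^{|J|-d}$ choices of the other tips gives the second bound. ∎

**Proposition 6.** *A sound circuit that produces a fraction $f_r$ of $\mathcal S_r$, for each center $r$, has size $\Omega\big(\sum_rf_r\,k^{i(r)-1}p\cdot\mu p\big)$, where $i(r)$ is the level of $r$. In particular, a circuit that computes $\mathrm{opt}$ has size $\Omega(bk^hp\cdot\mu p\cdot h)$.*

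*Proof.* Fix a parse tree for each produced $S\in\mathcal S_r$. Walk down from the output, entering at each addition gate an input with the larger number of tips of $S$ below it. Assign $S$ to the last gate on the walk with at least $2d$ tips below it. This is an addition gate, and we orient it with the entered input first. Then $A_S$ has between $d$ and $2d-1$ tips, $M_S$ has between $1$ and $2d-1$, and $B_S$ has more than $k-4d=d$.

The tips lie in different branches, so this occurrence straddles $r$. If a set $S'\in\mathcal S_{r'}$ is assigned to the same gate, Proposition 2 gives $r\in S'$ and $r'\in S$. Each of the two centers is then a descendant of the other, so $r=r'$. Hence different centers are assigned disjoint sets of gates.

Now fix $r$, an oriented gate, and one of the at most $3^k$ partitions $J_A,J_M,J_B$ of the branches according to the part containing their tip. Apply Proposition 3 to the sets assigned with these data. Let $S$ and $S'$ be two of them, and let $Q_j$ and $Q'_j$ be their paths from $r$ to the tip in branch $j$.

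The difference $S\setminus S'$ is the union of the sets $Q_j\setminus Q'_j$. By part (3), each of these has the color of the tip of $Q_j$. The same holds with $S$ and $S'$ exchanged. Parts (1) and (2) then give, for each color $X$,

$$0=l(X_S)-l(X_{S'})=\sum_{j\in J_X}\big(l(Q_j)-l(Q'_j)\big).$$

All these paths contain the same number of centers. So the sum of the tip values is fixed in each of $J_A$, $J_M$ and $J_B$. By Proposition 5, the number of sets with these data is at most

$$\frac{d^en^{|J_A|}}{\mu p}\cdot2n^{|J_M|-1}\cdot\frac{d^en^{|J_B|}}{\mu p}=\frac{2d^{2e}n^{k-1}}{(\mu p)^2}.$$

By Eq. (2), the center $r$ is assigned at least $f_rn\mu p/(8k3^kd^{2e})$ gates. This proves the first claim. The second follows because $f_r=1$ by Proposition 1 and there are $bk^{h-i}$ centers of level $i$. ∎

It remains to choose the parameters.

**Proposition 7.** *If $L\le\lambda N/2$ and $L\le N^c$, then $C(N,L,\rho,\lambda)=\Omega(NL\log(2+\Lambda))$.*

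*Proof.* We have $N\ge2$, $L\le U^c$ and $\Lambda\le U$. If $U<(8k)^4$, the claimed bound is $\Omega(N)$. Take a star with $N$ nodes of length 1 whose root is the only candidate. Since $L\ge2$, the optimum depends on every weight, so $N-1$ gates are needed.

Otherwise put

$$P=\min\{U,\max\{W,\sqrt U\}\},\qquad\Gamma=U/P=\max\{1,\min\{\Lambda,\sqrt U\}\}.$$

Then $\sqrt U\le P\le U$ and $\Gamma\ge\sqrt\Lambda$. Also $P\ge L/\lambda$, because $L/\lambda$ is at most both $U$ and $W$.

*Choice of $q$.* Let $y=(L/(2P))^{1/e}$. If $y\ge2k$, let $q$ be a prime in $[y/2,y]$, which exists by Bertrand's postulate. Otherwise let $q=1$. In both cases $\mu=\Theta(L/P)$, $\mu\le L/P$ and $2\mu-1\le\lambda$.

*Choice of $p$.* We have $q\le L^{1/e}\le U^{1/4}\le P/(8k)$. Let $p$ be the largest multiple of $q$ that is at most $P/(8k)$. Then $p=\Theta(P)$, Eq. (1) holds, and $\mu p=\Theta(L)$.

*Choice of $h$.* Let $h=\max\{1,\lfloor\log_k\min\{q,\Gamma/2\}\rfloor\}$. Then $k^h\le q$ if $q$ is prime, and $h=1$ if $q=1$. Since $L/P\ge\Gamma$, we have $q=\Omega(\Gamma^{1/e})$. Hence $h=\Omega(\log(2+\Gamma))=\Omega(\log(2+\Lambda))$.

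*Choice of $b$.* Let $b=\max\{1,\lfloor N/(2k^hP)\rfloor\}$, so that $bk^hp=\Omega(N)$.

Proposition 6 now gives the bound, provided that the instance has at most $N$ nodes and $\rho$ candidates. A block has fewer than $2k^{h-1}$ centers. With its legs and pads, it has at most $k^hp+2k^{h-1}(P+2)\le k^hP$ nodes.

If $2k^hP\le N$, the tree has at most $1+N/2\le N$ nodes. This covers every case with $h\ge2$, since then $2k^hP\le\Gamma P\le N$. Otherwise $h=b=1$, and the tree has at most $2+kp+\lceil L/\lambda\rceil\le3+N/8+N/2\le N$ nodes.

If $h=1$, the only candidate is $o$. If $h\ge2$, then $\Gamma>1$, so $P\ge W\ge N/\rho$ and $|R|\le bk^h\le N/(2P)\le\rho$. ∎

## 6 Circuit Sizes for Large Length Limits

We turn to case (b). Proposition 7 covers $L\le N^4$, so assume that $\lambda=L$ and $N^4\le L\le2^{N^{1-\varepsilon}}$. Then $\Lambda=\rho$. Constants in this section depend only on $\varepsilon$. We may assume that $N$ is large, since otherwise $L$ is also bounded and the star above suffices.

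A constant number of tips can no longer generate $L$ different lengths. We therefore replace the legs by stars and count many gates in each parse tree. For a finite collection $Y$ of integers, let $\beta(Y)$ be the largest probability with which a uniformly random subcollection has any given sum. Adding elements to $Y$ cannot increase $\beta(Y)$. Put $s=\lceil4/\varepsilon\rceil$ and $k=16s$.

**Proposition 8.** *There is a set $Z$ of $K=\Theta(\log L)$ distinct positive integers, with sum at most $L/(4k)$, such that:*

1. *$\beta(Z)=O(1/L)$;*
2. *$\beta(Y)=O(K/L)$ for every $Y\subseteq Z$ with $|Y|\ge K/16$;*
3. *$\beta(Y)\le1/(|Y|+1)$ for every $Y\subseteq Z$.*

*Proof.* Let $\delta=2^{-130}$. Let $n=2^\kappa$ be the least power of two with $n\ge\log L$ and $\cos(\pi\delta)^{n/64}\le1/L$. Then $n=\Theta(\log L)$. Let $q$ be a prime in $[L/(16kn),L/(8kn)]$. For large $N$ we have $n\le N$, $\kappa\le n/32$ and $q\ge N^3/(16k)$.

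Draw $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,q-1\}$. For a nonzero residue $\xi$ modulo $q$, call $a_i$ *bad* if $\xi a_i/q$ is within $\delta$ of an integer. This has probability at most $4\delta$. So at least $n/64$ of the $a_i$ are bad with probability at most $2^n(4\delta)^{n/64}=2^{-n}$. Since $q2^{-n}+n^2/(q-1)<1$, we can fix distinct $a_i$ such that fewer than $n/64$ are bad for every $\xi$. Let

$$Z=\{a_1,\dots,a_n\}\cup\{q,2q,4q,\dots,2^{\kappa-1}q\}.$$

Its sum is less than $2nq\le L/(4k)$.

A set $Y$ as in (2) contains at least $n/32$ of the $a_i$. For each nonzero $\xi$, at least $n/64$ of these are not bad. By Fourier inversion, the sum of a random subset of $Y$ lies in any given residue class modulo $q$ with probability at most

$$\frac1q\sum_{\xi=0}^{q-1}\prod_{a\in Y}\Big|\cos\frac{\pi\xi a}{q}\Big|\le\frac1q\Big(1+\frac qL\Big)\le\frac2q.$$

This proves (2).

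For (1), the chosen $a_i$ must have the right sum modulo $q$, which has probability at most $2/q$. The other $\kappa$ elements have $n$ distinct subset sums. Hence $\beta(Z)\le2/(qn)=O(1/L)$.

For (3), two different subsets of distinct positive integers with the same sum differ in at least three elements. The Hamming balls of radius one around such subsets are therefore disjoint. ∎

**The tree.** Let $H$ be the largest integer with $3Kk^H\le N$. Then $Kk^H=\Theta(N)$ and $k^H=\Omega(N^\varepsilon)$. Take a complete $k$-ary tree with $k^H$ leaves, called *hubs*, and give its nodes length 1. Give every hub $K$ children, called *items*, whose lengths are the elements of $Z$. Put

$$h=\max\{1,\min\{\lfloor H/2\rfloor,\lfloor\log_k\rho\rfloor\}\}=\Omega(\log(2+\rho)).$$

The *centers* are the nodes of depth less than $h$. They are the candidate roots, and there are at most $\rho$ of them. A center of depth $i$ has $k$ branches with $m=k^{H-i-1}\ge k^{H/2}$ hubs each. It follows that

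$$m^s=\Omega(N^2)=\Omega(K^2),\qquad mK\le L.\tag{3}$$

**The solutions.** For a center $r$, choose independently in each branch a uniformly random hub and a uniformly random subset of its items. Take these items and the paths from $r$ to the chosen hubs. The length of this subtree is at most $N+L/4<L$. With probability at least $1/2$, it has at least $kK/2=8sK$ items.

So for some $\sigma_r<L$, the outcomes with at least $8sK$ items and length $\sigma_r$ have total probability at least $1/(2L)$. Attach to $r$ a pad consisting of one leaf of length $L-\sigma_r$. Adding it to these outcomes gives a family $\mathcal S_r$ of tight sets. We write $\Pr(S)$ for the probability of the outcome that gives $S$. Including the pads, the tree has at most $(K+3)k^H\le N$ nodes.

**Proposition 9.** *On this instance, every circuit that computes $\mathrm{opt}$ has size $\Omega(NL\log(2+\rho))$.*

*Proof.* Consider any sound circuit, and let $f_r$ be the fraction of $\mathcal S_r$, measured by probability, that it produces. Fix a parse tree for each produced $S\in\mathcal S_r$. Walk down it, entering at each addition gate an input with the larger number of items below it.

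*Mark* an addition gate on the walk if the number of items below it lies in $(2sK,6sK]$ and the input not entered contains an item. Orient it with the entered input first, and let $j_S\ge1$ be the number of items in $M_S$. The item count starts at $8sK$ or more, ends at one or less, and at most halves in each step. The first count that is at most $6sK$ therefore exceeds $3sK$. So the numbers $j_S$ at the gates marked for $S$ add up to at least $K$.

At a marked gate, $A_S$ and $B_S$ each contain more than $sK$ items, so each contains items from more than $s$ branches. The occurrence thus straddles $r$. By Proposition 2, no gate is marked for two different centers.

Fix an oriented gate, and let $\mathcal S\subseteq\mathcal S_r$ be the nonempty family for which it is marked. We claim that

$$\sum_{S\in\mathcal S}\Pr(S)\,j_S=O\Big(\frac1{mL^2}\Big).\tag{4}$$

Color the nodes by Proposition 3. Call a branch *pinned* if all members of $\mathcal S$ use the same hub in it, and let $z$ be the number of pinned branches. The $k$-tuples of hubs used by members of $\mathcal S$ have total probability at most $m^{-z}$.

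Condition on one such tuple. If an item of one of these hubs lies in no member of $\mathcal S$, give it the color of its hub. In an unpinned branch, the hub is missing from some member. By Proposition 3(3), all its items then have the same color.

Let $Y_A,Y_M,Y_B$ be the color classes of the items of the $k$ hubs. Some member uses this tuple, so $|Y_A|,|Y_B|>sK$ and $Y_M\ne\emptyset$. All members that use the tuple agree outside the items. By Proposition 3(2), the total length that they select from each of the three classes is fixed. The three random selections are independent. Hence the conditional contribution to Eq. (4) is at most

$$\beta(Y_A)\,\beta(Y_B)\cdot|Y_M|\,\beta(Y_M),$$

where $\beta$ is applied to the lengths of the items. Some hub has at least $|Y_M|/k$ items in $Y_M$, so $|Y_M|\beta(Y_M)\le k$ by Proposition 8(3). There are three cases.

- *$z>s$.* Each of $Y_A$ and $Y_B$ contains more than $sK/k=K/16$ items of some hub. By Proposition 8(2), the left side of Eq. (4) is $O(m^{-s-1}K^2/L^2)$.
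- *$1\le z\le s$.* Each of $Y_A$ and $Y_B$ meets an unpinned branch, and so contains all the items of a hub. By Proposition 8(1), the left side is $O(m^{-1}/L^2)$.
- *$z=0$.* Each of the three classes contains all the items of a hub. Since $|Y_M|\le kK$, the left side is $O(K/L^3)$.

By Eq. (3), each of these bounds gives Eq. (4).

Summing the left side of Eq. (4) over all oriented gates gives at least $f_rK/(2L)$. Hence $\Omega(f_rKmL)$ gates are marked for $r$. If the circuit computes $\mathrm{opt}$, then $f_r=1$. The centers at each of the $h$ depths then contribute $\Omega(Kk^{H-1}L)=\Omega(NL)$ gates. ∎

Propositions 4, 7 and 9 together prove Theorem 1.

## 7 Discussion

Theorem 1 identifies the limits for which the full factor $\log N$ is needed.

**Corollary 1.** *Let $L=L(N)\ge2$. Then $C(N,L,N,L)=\Theta(NL\log N)$ if and only if there is an $\varepsilon>0$ such that $N^\varepsilon\le L\le2^{N^{1-\varepsilon}}$ for all large $N$.*

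*Proof.* Here $\Lambda=\min\{N,L\}$, so case (b) gives sufficiency. Conversely, the upper bound forces both $\log(2+L)$ and $\log(2+N/\log L)$ to be $\Omega(\log N)$. ∎

The lower bounds also hold for randomized pure DP with one-sided error. Consider a distribution over sound circuits that is correct with probability at least $1/2$ on each $w\ge0$. By Proposition 1, each $f_r$ has expectation at least $1/2$. Our gate counts are linear in the $f_r$, so they bound the expected size. In the star used for bounded parameters, each leaf weight must reach the output together with the root weight with probability at least $1/2$, which gives expected size at least $(N-1)/2$.

The theorem also shows that no variable order improves the worst-case ZDD size of Nishino et al. by more than a constant factor. Their algorithm turns a ZDD with $t$ nodes into a circuit of size $O(tL)$. Taking $\lambda=L=N$ gives trees with at most $\rho$ candidates whose subtree ZDDs have $\Omega(N\log(2+\rho))$ nodes in every order.

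Our lower bounds do not apply to algorithms that branch on the weights, subtract them, or manipulate their bits. They are also worst-case bounds with very small constants, so they say little about typical documents. We have not determined $C$ when $L$ is superpolynomial and $\lambda$ is much smaller than $L$, or when $\log L=N^{1-o(1)}$.

## 8 Related Work

Johnson and Niemi (1983) and Cho and Shaw (1997) solve the rooted problem in $O(NL)$ time. Several methods for arbitrary roots arrive at the same additional logarithm. Su et al. (2008) obtain it for length-constrained maximum-density subtrees. Nishino et al. (2015) obtain it by extending the ZDD bound of Yasuda et al. (2014). Kumabe et al. (2018) obtain it by heavy-light recursive DP. For unit lengths, the $O(NL)$ bound from bottom-up convolution is well known, and Proposition 4 interpolates between that case and the general one. We know of no earlier lower bound showing that the logarithm is necessary for pure DP.

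Reductions from $(\min,+)$-convolution to tree sparsity and knapsack (Backurs et al., 2017; Cygan et al., 2019) concern general algorithms. The resulting lower bounds are conditional, and they do not resolve logarithmic factors.

The method of bounding how many solutions pass through the three parts of a gate is due to Jerrum and Snir (1982). Jukna (2015) surveys it and the usual descent to a balanced gate. Korhonen (2021) and Kluk and Nederlof (2025) prove tropical lower bounds in terms of treewidth and pathwidth. Our lengths use familiar devices from coding theory: Vandermonde systems, random sets with small Fourier coefficients, and the Hamming bound. What we add is the separation of gates by root in Proposition 2, together with instances on which the count for each root loses only a constant factor.

## 9 Conclusion

We have shown that pure DP for tree trimming costs $\Theta(NL\log(2+\Lambda))$ in the worst case for polynomially bounded $L$ with $2\le L\le\lambda N/2$. The same holds for unrestricted node lengths up to $L=2^{N^{1-\varepsilon}}$. The ZDD-based algorithm is therefore worst-case optimal among pure DP algorithms when lengths are unrestricted and $N\le L\le2^{N^{1-\varepsilon}}$. For short nodes or short limits within the first range, Alg. 1 attains the best bound that pure DP allows.
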